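# On the block-triangular form of a typical sparse nonsingular matrix and the cost of Gaussian elimination

Claude

*Autonomous unpublished manuscript*

**1.** We study a matrix chosen uniformly among the nonsingular matrices of order $n$ with $p$ nonzero entries, where $p$ grows linearly with $n$, and find its block-triangular form under independent permutations of rows and columns. This form goes back to Dulmage and Mendelsohn [2]. Karzanov [1] showed how to construct it in $Cp\sqrt n$ time. His aim was to speed up the solution of large linear systems, and he remarked that sparse matrices often have many blocks. We determine how many blocks there typically are, and how much elimination can gain from permutations of any kind. Both answers change at two nonzero entries per row.

Fix a field and a finite nonempty set $S$ of its nonzero elements. Let $\mathcal N(n,p)$ be the set of nonsingular $n\times n$ matrices with exactly $p$ nonzero entries, all in $S$. Examples are the invertible matrices over a finite field and the real nonsingular $0,1$ matrices. We also allow the *pattern case*, where $\mathcal N(n,p)$ consists of the $0,1$ matrices with $p$ ones that have a *transversal* ($n$ nonzero entries, no two in a line). Throughout, $A$ is uniform in $\mathcal N(n,p)$, $n\to\infty$, and $p/n\to c$ with $1<c<\infty$. "Almost always" means with probability tending to one.

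For $\lambda>0$ put

$$y=\frac{\lambda}{e^\lambda-1},\qquad \kappa=\lambda(1-y),\qquad T=y(y+\lambda),\qquad a=\lambda+T,\qquad \beta=\frac\kappa a. \tag{1}$$

For $c>2$ the equation $c=1+a-\beta$ will be seen to determine $\lambda$. The following statements hold for every choice of the field and of $S$, and in the pattern case.

1) If $c<2$, the total order of the blocks of order greater than one is bounded in probability. Almost always, a system with matrix $A$ can be solved in $O(n)$ arithmetic operations (Theorem 1).

2) If $c>2$, there is almost always a block of order $\beta n+o(n)$. The other blocks of order greater than one have total order bounded in probability, so there are $(1-\beta)n+o(n)$ blocks (Theorem 3).

3) If $c>2$, then almost always Gaussian elimination needs $\Omega(n^2)$ storage and $\Omega(n^3)$ operations for *every* order of rows and columns (Theorem 4). This concerns the usual symbolic count, which takes no advantage of cancellations.

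We also find the number of matrices in $\mathcal N(n,p)$ up to a factor $e^{o(n)}$ (Theorem 2). At $c=2$ we prove only that the blocks of order greater than one have total order $o(n)$.

A random pattern is likely to have a transversal only from about $p=n\ln n$ on [3]. Our matrices therefore form an exponentially small part of all sparse matrices, and results on unconditioned random matrices do not describe them. The nearest known model puts a transversal on the diagonal and scatters the other entries at random. Its blocks are the strong components of a random digraph, described by Karp [4] and Łuczak [5]. That model counts each pattern once for each of its transversals. For $c<2$ this is harmless, and statement 1) follows from it easily. For $c>2$ it gives a different answer. Its large block has relative order about $4(c-2)^2$ near the threshold, whereas $\beta\sim(c-2)^2/2$. At $c=3$ the two values are about $0.635$ and $0.386$.

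We use the leaf removal of Karp and Sipser [6] and Robinson's enumeration of acyclic digraphs [7], whose asymptotics are developed much further in [8]. Frieze [9] proved that a random sparse square pattern with at least two ones in each line almost always has a transversal. For our lower bound we need a corresponding statement on the rank, which we derive from [10]. Lower bounds for elimination through separators go back to [11] in the symmetric case; for digraphs, cf. [12, 13].

**2.** The *pattern* of a matrix is obtained by replacing its nonzero entries by ones. As in [1], a square pattern is called *consistent* if it has a transversal. A set $X$ of its rows is a *quasi-block* if these rows have nonzero entries in exactly $|X|$ columns. A quasi-block splits the matrix, after permutations, as
$$\begin{pmatrix}A_1&0\\ *&A_2\end{pmatrix}.$$
We call $A_1$ and $A_2$ the first and second *parts*. A matrix of this shape is nonsingular (consistent) if and only if both parts are.

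Choose a transversal and identify each row with its column. Draw an arc $i\to j$ for each nonzero entry $(i,j)$ with $i\ne j$, obtaining a digraph $\Gamma$. The quasi-blocks are the node sets without outgoing arcs, and the *blocks* are the strong components [1, part 5]. They do not depend on the transversal. A block is *trivial* if its order is one, and *cyclic* if it is a directed cycle in $\Gamma$. A matrix whose blocks are all trivial will be called *triangular*.

Let $\omega_j$ be the probability that a cyclic block of order $j$ is nonsingular when its nonzero entries are independent and uniform in $S$. In the pattern case put $\omega_j=1$.

**Theorem 1.** *Let $1<c<2$. The total order of the nontrivial blocks of $A$ is bounded in probability, and almost always they are all cyclic. The numbers of blocks of orders $j=2,3,\dots$ converge jointly to independent Poisson variables with means $\omega_j(c-1)^j/(2j)$.*

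**Proof.** A pattern with a marked transversal amounts to a permutation together with a digraph $\Gamma$ having $n$ nodes and $p-n$ arcs. So the blocks of $A$ are distributed as the strong components of a uniform such digraph, reweighted by a factor $\rho(\Gamma)\in[0,1]$. This factor is the probability of nonsingularity for the given pattern (one in the pattern case), divided by the number of its transversals.

Let $\xi_j$ be the number of cycles of length $j$ in the uniform digraph. Then $\mathbb E\xi_j\le(c-1+o(1))^j/j$ uniformly in $j$, so the total length of the cycles is bounded in probability. By the standard calculation of factorial moments, the $\xi_j$ tend to independent Poisson variables with means $(c-1)^j/j$. Almost always no two cycles meet, since a subgraph of bounded size with more arcs than nodes occurs with probability $O(1/n)$.

When the cycles are disjoint, they are the nontrivial strong components, and $\rho=\prod_j(\omega_j/2)^{\xi_j}$. In particular, $\mathbb E\rho$ is bounded away from zero. Finally, reweighting a Poisson variable $\xi$ by $\theta^\xi$ multiplies its mean by $\theta$. ∎

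Almost always the nontrivial blocks have total order at most $n^{1/3}$, so block substitution solves the system in $O(n)$ operations. In the pattern case the probability that $A$ is triangular tends to $\sqrt{(2-c)e^{c-1}}$. Over the field with two elements it tends to one.

**3.** For $c>2$ we count the patterns directly, at first letting the number of ones vary. Take $t>0$, put $q=1+t$, and give a pattern with $m$ ones the *weight* $t^m$. Write $w(\mathcal A)$ for the total weight of a family $\mathcal A$. In parts 3–5 we let $t\to0$ and $nt\to a$, where $a$ is any positive constant.

For a family of patterns of order $n$ define the *reduced weight*
$$\langle\mathcal A\rangle=\frac{w(\mathcal A)}{(n!\,t^n)^2\,q^{\binom n2}}.$$
By Stirling's formula,
$$t\ln w(\mathcal A)=t\ln\langle\mathcal A\rangle+2a\ln a-2a+a^2/2+o(1). \tag{2}$$

The normalization gives the following *product rule*. Patterns with a marked quasi-block, whose parts belong to families $\mathcal A_1,\mathcal A_2$ of orders $n_1,n_2$, have total reduced weight $\langle\mathcal A_1\rangle\langle\mathcal A_2\rangle$. Indeed, there are $\binom n{n_1}^2$ choices for the lines of the first part, and the free corner has weight $q^{n_1n_2}$.

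Given a consistent pattern, repeatedly delete a row containing a single one, together with the column of that one. When no such row is left, do the same with columns. What remains is the *core*, which has at least two ones in each line. In $\Gamma$ it is the largest node set inducing a subgraph with no zero indegree or outdegree. Hence it contains all nontrivial blocks, and it contains the cores of both parts for any quasi-block.

The two stages of deletion bring the pattern to the shape
$$\begin{pmatrix}M_1&0&0\\ *&K&0\\ *&*&M_2\end{pmatrix}. \tag{3}$$
Here $K$ is the core, $M_1$ and $M_2$ are triangular, and each row of the *strip* $(*\ \,M_2)$, formed by the last two entries of the bottom line, has at least two ones. Conversely, let $K$ be any pattern with at least two ones in each line, possibly rectangular. Then the deletions applied to any such pattern (3) remove precisely $M_1$ and then $M_2$.

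Let $\Delta(u)=\sum_i\langle\mathcal T_i\rangle u^i$, where $\mathcal T_i$ is the family of triangular patterns of order $i$. Let $E_k(u)$ be the series whose $j$th coefficient is the total weight of the $j\times(k+j)$ strips, divided by $(j!\,t^j)^2q^{\binom j2+jk}$. As in the product rule, attaching a strip to a core of order $k$ multiplies the reduced weight by this coefficient.

For $0\le u\le1/e$, let $\tau(u)=\sum_{j\ge1}j^{j-1}u^j/j!$ be the root of $\tau e^{-\tau}=u$ in $[0,1]$. Put $U=\tau-\tau^2/2$, so that $uU'(u)=\tau(u)$.

**Lemma 1.** *Uniformly in $0\le u\le1/e$ and $0\le k\le n$,*
$$t\ln\Delta(u)=U(u)+o(1),\qquad t\ln E_k(u)=U(u)-U(ue^{-kt})+o(1).$$

**Proof.** Put $\varphi(u)=\sum_h(-u/t)^h\big/\big(h!\,q^{\binom h2}\big)$. Count the strips by inclusion–exclusion over the rows with a single one. Any $h$ such rows form a quasi-block of $M_2$ whose pattern is a permutation matrix, and they are zero in the $k$ other columns. The product rule gives the identity of formal series $E_k(u)=\varphi(uq^{-k})\Delta(u)$.

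A nonempty triangular pattern has a row with a single one, so $E_0=1$. Therefore $\Delta=1/\varphi$ and $E_k(u)=\Delta(u)/\Delta(uq^{-k})$. Since $\varphi'(u)=-\varphi(u/q)/t$, we also have $t(\ln\Delta)'=E_1$. Writing $E_1=\sum_j b_ju^j$, we get
$$\ln E_1(u)=\ln\Delta(u)-\ln\Delta(u/q)=\sum_{j\ge1}\frac{1-q^{-j}}{jt}\,b_{j-1}u^j .$$

Each fraction here lies in $(0,1]$ and tends to one. If all were equal to one, the solution would be $\tau(u)/u$. By induction, each $b_j$ is at most the corresponding coefficient of $\tau(u)/u$ and tends to it. The latter series converges at $1/e$, so $E_1\to\tau(u)/u$ uniformly on $[0,1/e]$. Integration gives the first assertion, and the formula for $E_k$ gives the second. ∎

The quantity $\kappa$ in (1) increases from $0$ to $\infty$ with $\lambda$, so we may regard $\lambda$, $y$ and $T$ as functions of $\kappa$. Put $f(z)=e^z-1-z$. Since $\kappa=\lambda f(\lambda)/f'(\lambda)$, the function $2\kappa\ln f(z)-z^2$ of $z>0$ is greatest at $z=\lambda$. Also $f(\lambda)/\kappa=1/y$. Define $\Lambda(0)=0$ and
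$$\Lambda(\kappa)=\max_{z>0}\big(2\kappa\ln f(z)-z^2\big)-2\kappa\ln\kappa+2\kappa-\frac{\kappa^2}2=-2\kappa\ln y-\lambda^2+2\kappa-\frac{\kappa^2}2 .$$
This function is continuous, and the first expression gives $\Lambda'(\kappa)=-2\ln y-\kappa$.

**Lemma 2.** *Let $\mathcal K_k$ be the family of all $k\times k$ patterns with at least two ones in each line. Then $t\ln\langle\mathcal K_k\rangle\le\Lambda(kt)+o(1)$, uniformly in $0\le k\le n$.*

**Proof.** At most $m!/(\prod r_i!\prod s_j!)$ patterns have row sums $r_i$ and column sums $s_j$ with total $m$. So at most $m!\,f(z)^{2k}z^{-2m}$ members of $\mathcal K_k$ have $m$ ones, for any $z>0$. Take $z=\sqrt{mt}$. The weight of these members is then at most $e\sqrt m\,f(z)^{2k}e^{-z^2/t}$. Maximize over $z$, sum over $m\le n^2$, and apply Stirling's formula to $k!$. ∎

To show that most of the core lies in one block, we will compare one core with two. Put
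$$G(\kappa,u)=\Lambda(\kappa)+\kappa\ln u+U(u)-U(ue^{-\kappa}),$$
$$\Psi(\kappa_1,\kappa_2,u)=U(u)-a\ln u+G(\kappa_1,u)+G(\kappa_2,u).$$

**Lemma 3.** *Let $\mathcal A$ consist of the consistent patterns of order $n$ having a quasi-block whose parts have cores of orders $k_1,k_2$. For each fixed $u\in(0,1/e]$, uniformly in $k_1,k_2$,*
$$t\ln\langle\mathcal A\rangle\le\Psi(k_1t,k_2t,u)+o(1).$$

**Proof.** If a node of the second part has no outgoing arc inside that part, move it to the first part, from which it receives no arcs. We still have a quasi-block, and neither core changes. So we may assume that $M_1$ is absent from the shape (3) of the second part. All coefficients are nonnegative, and the product rule gives
$$\langle\mathcal A\rangle u^n\le\Delta(u)\prod_{i=1,2}\langle\mathcal K_{k_i}\rangle u^{k_i}E_{k_i}(u).$$
Now apply Lemmas 1 and 2. ∎

**4.** Next we maximize this bound. From (1),
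$$T=y^2e^\lambda=\Big(\frac{\lambda/2}{\sinh(\lambda/2)}\Big)^2,\qquad \kappa+T-y^2=\lambda. \tag{4}$$
Thus $T$ decreases from $1$ to $0$, with derivative $-T(\coth(\lambda/2)-2/\lambda)\in(-1,0)$. Every $a>1$ therefore equals $\lambda+T$ for a unique $\lambda>0$, and so determines $\kappa,T,\beta$ by (1). For $a\le1$ put $T=a$ and $\kappa=\beta=0$. In both cases define
$$V(a)=a(T-\ln T)+a+\kappa-a^2/2,$$
$$g(a)=T-\ln T+2\ln a-1+\beta,\qquad c(a)=1+a-\beta .$$
By (2), reduced weight $e^{V(a)/t+o(n)}$ is the same as weight $e^{ng(a)+o(n)}$.

**Lemma 4.** *On the triangle $\kappa_1,\kappa_2\ge0$, $\kappa_1+\kappa_2\le a$, the function $W=\inf_{0<u\le1/e}\Psi$ has maximum $V(a)$. The maximum is attained only at $(\kappa,0)$ and $(0,\kappa)$, where the infimum is reached at $u=Te^{-T}$. Also $ag'(a)=c(a)$.*

**Proof.** As an infimum of continuous functions, $W$ is upper semicontinuous and attains its maximum. Write $\tau=\tau(u)$ and $\tau_i=\tau(ue^{-\kappa_i})$. For $\kappa_i>0$, let $\lambda_i,y_i,T_i$ correspond to $\kappa_i$. We have
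$$u\,\partial_u\Psi=\tau+\sum_i(\kappa_i+\tau-\tau_i)-a,\qquad \partial_{\kappa_i}\Psi=\ln\tau_i-2\ln y_i . \tag{5}$$

The first expression increases strictly with $u$, because the series $\tau$ has positive coefficients. Hence, for $\kappa_1+\kappa_2<a$, the minimizing $u$ is unique and depends continuously on the $\kappa_i$. It satisfies $\tau\le a-\kappa_1-\kappa_2$. The partial derivatives of $W$ equal those of $\Psi$ at this $u$.

By (4), $T_ie^{-T_i}e^{-\kappa_i}=y_i^2e^{-y_i^2}$. It follows that
$$\partial_{\kappa_i}W\ \text{ has the sign of }\ \tau-T_i. \tag{6}$$

Consider a point with $\kappa_1+\kappa_2=a$, and take $i$ with $\kappa_i>0$. Everywhere $W\ge\Lambda(\kappa_1)+\Lambda(\kappa_2)$, with equality at this point (let $u\to0$). Near this point $\tau$ is small, so $W$ strictly decreases in $\kappa_i$ by (6). The point is therefore not a maximum.

Now suppose a maximum has $r\in\{1,2\}$ positive coordinates. By (6), $T_i=\tau<1$ for each of them. So they share one value $\lambda^{(r)}$ of $\lambda_i$, and $\tau_i=y_i^2$. Since $u<1/e$, the first expression in (5) vanishes. By (4) this says
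$$a=T(\lambda^{(r)})+r\lambda^{(r)} .$$
For $a\le1$ there is no positive solution. The maximum is then at $(0,0)$, with $\tau=a$, and its value is $V(a)$.

For $a>1$ there is one solution for each $r$, and $0<\lambda^{(2)}<\lambda^{(1)}$. Let $V_r(a)$ be the corresponding value of $W$, and let $V_0(a)=W(0,0)=a+\frac12$. All three values tend to $3/2$ as $a\downarrow1$. By stationarity, $V_r'(a)=-\ln u=\tau-\ln\tau$, where $\tau$ equals $1$, $T(\lambda^{(1)})$, $T(\lambda^{(2)})$ for $r=0,1,2$. The function $\tau-\ln\tau$ decreases on $(0,1]$. Hence $V_1'>V_2'>V_0'$, and so $V_1>V_2>V_0$.

To evaluate $V_1$, note that at $u=Te^{-T}$
$$\Lambda(\kappa)+\kappa\ln u=\kappa(\lambda-T)-\lambda^2+2\kappa-\kappa^2/2,$$
$$2U(u)-U(ue^{-\kappa})=2T-T^2-y^2+y^4/2 .$$
With $y^2=T+\kappa-\lambda$, these add up to $a+\kappa-a^2/2$. Thus $V_1=V$.

Finally, $V'=T-\ln T$ for all $a>0$. Differentiating $ag=V+2a\ln a-2a+a^2/2$ gives $ag'=1+a-\beta$. ∎

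Call a family of patterns *negligible* if its weight is at most $e^{n(g(a)-\gamma)}$ for some $\gamma>0$ and all large $n$.

**Corollary.** *The consistent patterns of order $n$ have weight at most $e^{ng(a)+o(n)}$. For every $\delta>0$, the following families of consistent patterns are negligible:*

*(a) those whose number of ones differs from $c(a)n$ by more than $\delta n$;*

*(b) those in which the order of the core, or of the largest block, differs from $\beta n$ by more than $\delta n$.*

**Proof.** Suppose $W<v$ on a compact subset of the triangle. Then finitely many values of $u$ suffice to make $\Psi<v$ at all its points. There are at most $(n+1)^2$ pairs $(k_1,k_2)$, so Lemmas 3 and 4 give the first assertion. They also give the following for each $\varepsilon>0$: outside a negligible family, *every* quasi-block has $(k_1,k_2)$ within $\varepsilon n$, coordinatewise, of $(\beta n,0)$ or $(0,\beta n)$.

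For (a), apply the first assertion with $te^\sigma$ in place of $t$, where $\sigma>0$. The patterns with more than $(c(a)+\delta)n$ ones have weight at most
$$\exp\big(n\,[\,g(ae^\sigma)-\sigma(c(a)+\delta)+o(1)\,]\big).$$
For small $\sigma$ this is negligible, since $ag'(a)=c(a)$. The other tail is treated with $\sigma<0$.

For (b), the empty quasi-block gives the assertion on the core. This finishes the case $\beta=0$. Let $\beta>0$ and $\varepsilon<\beta/3$, and take a chain of quasi-blocks from the empty set to the full set, adding one block at a time. The pair $(k_1,k_2)$ starts near $(0,\beta n)$ and ends near $(\beta n,0)$. Let $B$ be a block whose addition takes it from the first position to the second.

The core of the second part before this addition, and the core of the first part after it, both have order at least $(\beta-\varepsilon)n$. Both lie in the core of the whole pattern, which has order at most $(\beta+\varepsilon)n$. Their intersection lies in $B$. Hence $(\beta-3\varepsilon)n\le|B|\le(\beta+\varepsilon)n$, and no block is larger than the core. ∎

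**5.** We now show that the upper bound is attained, even by nonsingular matrices. Give a matrix with $m$ nonzero entries from $S$ the weight $(t/|S|)^m$. The matrices with a given pattern then have, together, the weight of that pattern. For a lower bound in the pattern case it suffices to take the rationals with $S=\{1\}$. We may assume that the field is generated by $S$, and hence is at most countable.

We need the following case of the rank formula of Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien [10, Theorem 1.1].

*Let $P$ be the generating function of a distribution on the nonnegative integers with positive mean and finite third moment, whose support has greatest common divisor one. Take $N$ columns and a Poisson number of rows with mean $N$. Give the lines independent sums with this distribution, conditioned on equal row and column totals, and choose uniformly a pattern with these line sums. Replace a one in position $(i,j)$ by $\chi(\zeta_i,\xi_j)$, where the $\zeta_i,\xi_j$ are independent and uniform in $[0,1]$, and $\chi$ is a fixed measurable map to the nonzero elements of the field. Then the rank divided by $N$ tends in probability to $1-\max_{[0,1]}\Phi$, where*
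$$\Phi(x)=P(\psi(x))+P(x)+(1-x)P'(x)-1,\qquad \psi(x)=1-P'(x)/P'(1).$$

**Lemma 5.** *Let $P(x)=f(\lambda x)/f(\lambda)$ with $\lambda>0$. Choose a pattern as above, and give it independent uniform entries from $S$. Then its rank is almost always $N-o(N)$.*

**Proof.** Here $\Phi(0)=\Phi(1)=0$ and $\Phi'(x)=P''(x)\big(\psi(\psi(x))-x\big)$, where $\psi(x)=(e^\lambda-e^{\lambda x})/(e^\lambda-1)$. The derivative of $\psi\circ\psi$ is $y^2e^{\lambda(x+\psi(x))}$. It is strictly log-concave and equals $T<1$ at both ends. So $\psi(\psi(x))-x$ decreases, increases and decreases again. As it vanishes at both ends, it is first negative and then positive. Thus $\max\Phi=0$.

This settles the case $|S|=1$. Otherwise fix a large integer $L$, and let $\chi(\zeta,\xi)$ be the element of $S$ named by the $\lceil L\zeta\rceil$th digit of $\xi$ in base $|S|$. The entries are independent and uniform, except where two entries of a column use the same digit. Almost always the sum of the squared column sums is $O(N)$, and then the expected number of these repetitions is $O(N/L)$. Resampling a repeated entry changes the rank by at most one. Now let $L\to\infty$. ∎

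**Lemma 6.** *Let $a\ne1$ and $t\to0$. There are orders $n'$ with $n't\to a$ for which the nonsingular matrices have weight at least $e^{n'g(a)-o(n')}$.*

**Proof.** Let $a>1$. For $a<1$ the argument is the same, with the core and the strip omitted.

1) *The core.* Put $N=\lfloor\kappa/t\rfloor$ and consider the matrix of Lemma 5. By the local limit theorem, the conditioning on equal totals has probability at least $N^{-O(1)}$. So almost always the matrix has $N+o(N)$ rows, line sums at most $\ln^2N$, and $m=NP'(1)+o(N)=\lambda^2/t+o(N)$ nonzero entries.

For such line sums $r_i,s_j$, the number of patterns is $e^{-o(N)}m!/(\prod r_i!\prod s_j!)$, by [14]. Each such pattern therefore has probability at most
$$e^{o(N)}\frac{\lambda^{2m}}{f(\lambda)^{2N}\,m!}=t^m\exp\Big(-\frac{2\kappa\ln f(\lambda)-\lambda^2}{t}+o(N)\Big).$$
Hence, for some $N'=N+o(N)$, the $N'\times N$ matrices of rank $N-o(N)$ with at least two nonzero entries in each line have weight at least $\exp\big((2\kappa\ln f(\lambda)-\lambda^2)/t-o(N)\big)$.

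2) *The triangular parts.* Put $u=Te^{-T}<1/e$. The derivative of $2U(u)-U(ue^{-\kappa})$ with respect to $\ln u$ is $2T-y^2=a-\kappa$. Apply Lemma 1 at $ue^{\pm\sigma}$, as in the proof of (a) above. It shows that almost all of the sum $\Delta(u)E_N(u)$ comes from terms of degree $(a-\kappa+o(1))/t$. Let $h$ be the degree of the largest of these terms.

Form all matrices of shape (3), with all choices of the lines of the three parts, in which $K$ is taken from step 1) and $M_1,M_2$ have total order $h$. The deletions recover the parts, so no matrix is counted twice. If $N'=N$, the product rule gives reduced weight at least
$$\exp\big(\Psi(\kappa,0,u)/t-o(N)\big)=e^{V(a)/t-o(N)} .$$
A difference $N'-N=o(N)$ changes the number of choices of rows, and the weight of the free corners, by a factor $e^{o(N)}$.

Append $|N'-N|$ zero lines to make the matrices square, of order $n'$. All matrices of order $n'$ with more than $Cn'$ nonzero entries have total weight at most $e^{-Cn'}(1+et)^{n'^2}$, so for a large constant $C$ we may discard them. We obtain a family $\mathcal A$ of weight at least $e^{n'g(a)-o(n')}$, whose members may be assumed to have the same corank $s=o(n')$.

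3) *Making the matrices nonsingular.* For each member of $\mathcal A$ choose sets $I,J$ of $s$ rows and $s$ columns whose removal leaves a nonsingular matrix. For each of the $s!$ bijections $\pi:I\to J$, alter the entries $(i,\pi(i))$: a zero becomes a fixed element of $S$, and a nonzero entry becomes zero. The Schur complement on $I\times J$ was zero, and now has one nonzero entry in each line. So the new matrix is nonsingular.

If $v$ entries were erased, the weight was multiplied by $(t/|S|)^{s-2v}$. Given the new matrix, we recover the old one and $\pi$ from:

- the sets $I,J$, the number $v$, and the $s-v$ inserted entries, for which there are $e^{o(n')}$ choices;
- the places and values of the erased entries, for which there are at most $(n'|S|)^v$ choices.

Since $(t/|S|)^{2v}(n'|S|)^v\le1$ for small $t$, the new matrices have total weight at least $e^{-o(n')}s!\,(t/|S|)^s\,w(\mathcal A)=e^{-o(n')}w(\mathcal A)$. ∎

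**Theorem 2.** *The function $c(a)$ is continuous and increases strictly from $1$ to $\infty$, with $c(1)=2$. If $p/n\to c(a)$, then*
$$|\mathcal N(n,p)|=(|S|\,n/a)^p\,e^{ng(a)+o(n)},$$
*where $|S|$ is read as $1$ in the pattern case.*

**Proof.** Let $b>0$, $b\ne1$ and $t\to0$. By Lemma 6 and part (a) of the Corollary, there are $n',p'$ with $n't\to b$ and $p'/n'\to c(b)$ such that
$$w(\mathcal N(n',p'))\ge e^{n'g(b)-o(n')}. \tag{7}$$
Weigh the same matrices with $tb'/b$ in place of $t$, and use the upper bound of the Corollary. This gives $g(b')\ge g(b)+c(b)\ln(b'/b)$ for all $b'>0$. Exchanging $b$ and $b'$ shows that the continuous function $c$ is nondecreasing. It equals $1+a$ on $(0,1]$, and is analytic and unbounded on $(1,\infty)$. So it increases strictly.

Now put $t=a/n$. We must prove $w(\mathcal N(n,p))=e^{ng(a)+o(n)}$, and only the lower bound remains. Use (7) with $b=a-\varepsilon\ne1$. The numbers $n-n'$ and $r=(p-n)-(p'-n')$ are positive and $O(\varepsilon n)$, because $b(c(b)-1)$ is increasing and locally Lipschitz.

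Append $n-n'$ rows and columns whose intersection has one nonzero entry in each line. Put $r$ more nonzero entries in the new rows and old columns. This produces distinct members of $\mathcal N(n,p)$ and multiplies the total weight by
$$(n-n')!\,t^{n-n'}\binom{(n-n')n'}{r}t^r\ge e^{-O(\varepsilon\ln(1/\varepsilon))n}.$$
Let $\varepsilon\to0$. ∎

From now on $a$ is determined by $c=c(a)$, and $t=a/n$. Theorem 2 implies that *the pattern of $A$ belongs to any given negligible family with probability $e^{-\Omega(n)}$.*

**6.** We can now describe the blocks above the threshold.

**Theorem 3.** *Let $c>2$, and let $\beta$ be given by (1) and $c=1+a-\beta$.*

*1) For every $\delta>0$, with probability $1-e^{-\Omega(n)}$ the order of the largest block of $A$ is within $\delta n$ of $\beta n$.*

*2) The total order of the other nontrivial blocks is bounded in probability, and almost always they are all cyclic.*

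*If $c=2$, the nontrivial blocks almost always have total order $o(n)$.*

**Proof.** Assertion 1) and the case $c=2$ follow from part (b) of the Corollary. For 2) we exhibit in $A$ a matrix to which Theorem 1 applies.

Let $B$ be the largest block, which is almost always unique. The nodes from which $B$ cannot be reached form a quasi-block. Let $A_1,A_2$ be its parts, and let $A_1$ have order $n_1$ and $p_1$ nonzero entries. We claim that, in probability,
$$n_1t\to T,\qquad p_1/n_1\to1+T. \tag{8}$$

The cores of $A_1$ and $A_2$ are disjoint and lie in the core of $A$, and the second contains $B$. By the Corollary, we may restrict attention to patterns in which their orders are $k_1=o(n)$ and $k_2=\beta n+o(n)$.

Every row of $A_2$ has at least two nonzero entries, so $A_2$ consists of a core and a strip. Put $u=Te^{-T}$, so that $V(a)=U(u)-a\ln u+G(\kappa,u)$. By the product rule and Lemmas 1 and 2, the patterns whose first part lies in a family $\mathcal A_1$ of order $n_1$ have reduced weight at most
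$$\langle\mathcal A_1\rangle\,u^{n_1}\exp\big((V(a)-U(u))/t+o(n)\big).$$
They are therefore negligible if $t\ln(\langle\mathcal A_1\rangle u^{n_1})$ stays below $U(u)$ by a positive constant.

Since $k_1=o(n)$, the same lemmas give, for small fixed $\sigma$ of either sign,
$$t\ln(\langle\mathcal A_1\rangle u^{n_1})\le U(ue^\sigma)-\sigma n_1t+o(1).$$
The derivative of $U(ue^\sigma)-\sigma n_1t$ at $\sigma=0$ is $T-n_1t$. This proves the first limit in (8).

Now let $n_1t\to T$, and apply part (a) of the Corollary with the parameter $T<1$ in place of $a$. We have $c(T)=1+T$ and $V(T)=U(u)-T\ln u$. So the required bound holds for the first parts with $|p_1/n_1-1-T|>\delta$. This proves the second limit.

Fix the lines of $A_1$ and all entries of $A$ outside $A_1$. The matrices with a unique largest block that give these data are obtained by letting $A_1$ range over the members of $\mathcal N(n_1,p_1)$ whose blocks are all smaller than $B$. By (8), $p_1/n_1$ tends to a number between $1$ and $2$. Theorem 1 shows that the restriction on the blocks excludes a vanishing fraction of $\mathcal N(n_1,p_1)$. Hence the nontrivial blocks of $A_1$ are almost always cyclic, and their total order is bounded in probability.

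Transposition preserves $\mathcal N(n,p)$ and reverses all arcs. So the same holds for the blocks that cannot be reached from $B$. Every block other than $B$ is of at least one of these two kinds. ∎

**7.** As an application, we show that no choice of pivots avoids the cost of the large block.

Permute the rows and columns of a square matrix arbitrarily and independently. Its *filled pattern* $F$ is the least set of positions that contains the nonzero entries and the diagonal, and is closed under the rule
$$(i,k),(k,j)\in F,\quad k<\min(i,j)\quad\Longrightarrow\quad(i,j)\in F.$$
Let $r_k$ count the positions $(k,j)\in F$ with $j>k$, and let $\ell_k$ count the positions $(i,k)\in F$ with $i>k$. Elimination down the diagonal, taking no advantage of cancellations, stores $\sum_k(r_k+\ell_k)$ off-diagonal entries and performs $\sum_kr_k\ell_k$ multiplications. Pivots created by fill are allowed.

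**Lemma 7.** *Let $c>2$. There is $\eta>0$ such that the following holds with probability $1-e^{-\Omega(n)}$. Every set $Y$ of rows of the largest block $B$ with $|B|/4\le|Y|\le3|B|/4$ has nonzero entries in more than $|Y|+\eta n$ columns of $B$.*

**Proof.** By the Corollary, we need only consider patterns in which $B$ and the core have orders between $0.9\beta n$ and $1.1\beta n$. Suppose $Y$ violates the assertion. Then the set $Z$ of nodes of $B-Y$ receiving an arc from $Y$ has at most $\eta n$ elements.

Erase all ones in the columns of $Z$ except those of the transversal. The new pattern $M'$ is consistent, and has no arc from $Y$ to $B-Y$. Its blocks inside $B$ have order at most $0.825\beta n$, and its other blocks have order at most $0.2\beta n$. So $M'$ belongs to a negligible family that does not depend on $\eta$.

The patterns leading to a given $M'$ have total weight at most
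$$w(M')\,q^{\eta n^2}\sum_{i\le\eta n}\binom ni\le w(M')\,e^{O(\eta\ln(1/\eta))n}.$$
For small $\eta$, the violating patterns are therefore negligible. ∎

**Theorem 4.** *Let $c>2$. There is $\varepsilon>0$ such that, with probability $1-e^{-\Omega(n)}$, the following holds both for $A$ and for its largest block. Under any permutations of rows and columns, more than $\varepsilon n$ indices $k$ satisfy $r_k>\varepsilon n$ and $\ell_k>\varepsilon n$. Thus elimination that takes no advantage of cancellations needs at least $\varepsilon^2n^2$ stored entries and $\varepsilon^3n^3$ multiplications.*

**Proof.** Assume the conclusion of Lemma 7, with $\eta<\beta/4$ and $|B|\ge0.9\beta n$. Put $\varepsilon=\eta/3$. Regard $F$ as a digraph on the indices. If a path leads from $k$ to $j>k$ through nodes smaller than $k$, then $(k,j)\in F$. This is the fill-path property of [12], obtained by repeatedly shortcutting the smallest inner node. The same holds with the arcs reversed.

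Suppose that $Z_0=\{k:r_k>\varepsilon n,\ \ell_k>\varepsilon n\}$ has at most $\varepsilon n$ elements. Call a set of indices *heavy* if its rows include more than half of the rows of $B$. Any two heavy sets meet. We find a set $Z$ of at most $2\varepsilon n+1$ indices such that $F-Z$ has no heavy strong component.

If $Z_0$ already has this property, take $Z=Z_0$. Otherwise let $k$ be least such that the subgraph on $\{1,\dots,k\}-Z_0$ has a heavy strong component $H$. Then $k\in H$. By symmetry assume $r_k\le\varepsilon n$, and put
$$Z=Z_0\cup\{k\}\cup\{j>k:(k,j)\in F\}.$$
Let $H'$ be a heavy strong component of $F-Z$. By the choice of $k$, it contains a node greater than $k$. Walk from $k$ inside $H$ to a node of $H\cap H'$, and then inside $H'$ until the first node $j>k$. The fill-path property gives $j\in Z$, a contradiction.

List the strong components of $F-Z$ so that arcs between components lead to earlier ones. Let $X$ be the union of the shortest initial segment that contains at least $|B|/4$ rows of $B$. No component is heavy, so the set $Y$ of these rows has at most $3|B|/4$ elements.

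The rows of $X$ have nonzero entries only in the columns $X\cup Z$, that is, in at most $|X|+\eta n$ columns. On the other hand, by Lemma 7 the rows of $Y$ use more than $|Y|+\eta n$ columns of $B$. The transversal entries of the other rows of $X$ use $|X|-|Y|$ columns outside $B$. This is a contradiction. ∎

## References

[1] A.V. Karzanov, On finding a maximum flow in a network with special structure and some applications, in: *Matematicheskie Voprosy Upravleniya Proizvodstvom*, Issue 5, Moscow State Univ. Press, 1973, 81–94 (in Russian).

[2] A.L. Dulmage and N.S. Mendelsohn, Coverings of bipartite graphs, *Canad. J. Math.* 10 (1958).

[3] P. Erdős and A. Rényi, On random matrices, *Publ. Math. Inst. Hungar. Acad. Sci.* 8 (1964).

[4] R.M. Karp, The transitive closure of a random digraph, *Random Structures Algorithms* 1 (1990).

[5] T. Łuczak, The phase transition in the evolution of random digraphs, *J. Graph Theory* 14 (1990).

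[6] R.M. Karp and M. Sipser, Maximum matchings in sparse random graphs, *Proc. 22nd FOCS*, 1981.

[7] R.W. Robinson, Counting labeled acyclic digraphs, in: *New Directions in the Theory of Graphs*, Academic Press, 1973.

[8] S. Dovgal, É. de Panafieu, D. Ralaivaosaona, V. Rasendrahasina and S. Wagner, The birth of the strong components, *Random Structures Algorithms* 64 (2024).

[9] A. Frieze, Perfect matchings in random bipartite graphs with minimal degree at least 2, *Random Structures Algorithms* 26 (2005).

[10] A. Coja-Oghlan, A.A. Ergür, P. Gao, S. Hetterich and M. Rolvien, The rank of sparse random matrices, *Random Structures Algorithms* 62 (2023).

[11] R.J. Lipton, D.J. Rose and R.E. Tarjan, Generalized nested dissection, *SIAM J. Numer. Anal.* 16 (1979).

[12] D.J. Rose and R.E. Tarjan, Algorithmic aspects of vertex elimination on directed graphs, *SIAM J. Appl. Math.* 34 (1978).

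[13] P. Hunter and S. Kreutzer, Digraph measures: Kelly decompositions, games, and orderings, *Theoret. Comput. Sci.* 399 (2008).

[14] B.D. McKay, Asymptotics for 0-1 matrices with prescribed line sums, in: *Enumeration and Design*, Academic Press, 1984.
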